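# Distributed Hypothesis Testing with Interactive Variable-Length Coding: The Expected Length under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor and a detector exchange prefix-free messages to test a dependent finite-alphabet source against independence from $n$ samples. The type-I error probability is at most $\epsilon\in(0,1)$, the expected rate under the null hypothesis is at most $R$, and the required type-II error exponent is any positive number below the optimum for one-way variable-length coding. We ask how few bits suffice on average when the observations are in fact independent.

With a fixed number $r\ge2$ of messages, the answer is $(1-\epsilon+o(1))\log^{(r-1)}(n)/s_r$. Here $\log^{(r-1)}$ is the $(r-1)$-fold logarithm, and $s_r$ is the strong data-processing constant from the first speaker to the other terminal. The expected length stays bounded in $n$ if and only if $\log^* n-O(1)$ messages are allowed. With unlimited messages and a strictly positive source, it is asymptotic to $\sigma^{-1}\log(1/\epsilon)$ as $n\to\infty$ and then $\epsilon\to0$, where $\sigma$ is a supremum over interactive auxiliaries on a single source letter. For the doubly symmetric binary source with correlation $\rho\in(0,1)$, we find $\sigma=\rho^2/(1-\rho^2)$.

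## I. Introduction

A sensor observes $X^n$ and a detector observes $Y^n$. The detector must decide whether the pairs are i.i.d. according to $P_{XY}$ (hypothesis $H_0$) or according to $P_XP_Y$ (hypothesis $H_1$). A wrong decision under $H_0$, the type-I error, is allowed with probability $\epsilon$. The probability of a wrong decision under $H_1$, the type-II error, should decay exponentially.

Ahlswede and Csiszár [1] found the best exponent $\theta_{\rm AC}(R)$ when the sensor sends at most $nR$ bits. Salehkalaibar and Wigger [2] limited only the *expected* number of bits and showed that the exponent becomes $\theta_{\rm AC}(R/(1-\epsilon))$. Their sensor gives up with probability almost $\epsilon$ and spends the savings on the remaining blocks. Network extensions appear in [3].

A footnote in [2] observes that the expected length is the same under both hypotheses. This ceases to hold once the detector may speak, and the expectation under $H_1$ is then often the one that matters. Indeed, a constant type-I error and an exponentially small type-II error are natural requirements when independence is by far the usual state, as in a search for one correlated stream among many.

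We therefore keep the rate and error requirements of [2], with any positive exponent below its optimum, and minimize the expected length under $H_1$. For dependent sources on finite alphabets, the results are as follows.

| Number of messages | Least expected length under $H_1$ |
|---|---|
| $1$ | linear in $n$, by [2] |
| fixed $r\ge2$ | $(1-\epsilon+o(1))\log^{(r-1)}(n)/s_r$ (Theorem 1) |
| $r_n$ | bounded if and only if $r_n\ge\log^*n-O(1)$ (Theorem 2) |
| unlimited, with $P_{XY}>0$ | $\sim\sigma^{-1}\log(1/\epsilon)$ as $n\to\infty$, then $\epsilon\to0$ (Theorem 3) |

The scheme precedes the long message by a cascade of short tests, each of which makes the next one unlikely to be needed under $H_1$. With a fixed number of messages, only the first test contributes to the leading term. The give-up strategy of [2] then saves a factor $1-\epsilon$ under both hypotheses at once. With unlimited messages, a sequential test takes the place of the first test.

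The closest earlier work is by Brody et al. [4] on the equality function, which corresponds to uniform $X=Y$. They showed that its expected $r$-round cost is $\Theta(\log^{(r-1)}n)$, with bounds that match up to an additive constant in the zero-error case. The idea of a cascade comes from that problem. Theorem 1 covers noisy sources and gives the exact leading constant at every type-I level. Its converse follows the likelihood ratio seen by each speaker and applies hypercontractivity to the first message.

Interactive testing against independence under maximum-length constraints was studied in [5]–[7]. Hadar et al. [6] bound the divergence of the dependent transcript law from the independent one. Theorem 3 needs the divergence in the opposite direction. Sahasranand and Tyagi [7] used hypercontractivity and its reverse to obtain the constants $\rho^2$ and $\rho^2/(1-\rho^2)$ for one-way Gaussian tests, and noted that their interactive converse treats only the first direction. Wu and Watanabe [8] proved that Han's exponent [9] is optimal in the opposite direction for one message, using a coupling built one coordinate at a time.

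Our Lemma 3 bounds this divergence for any number of messages. Its coupling reads the two sequences in opposite orders, an idea suggested by the time reversal in [10]. The resulting constant can exceed its one-message counterpart by an arbitrarily large factor (Remark 1).

### A. Notation

Logarithms are binary unless written $\ln$, and $\log^{(k)}$ is the $k$-fold logarithm. Put $\mathrm{tow}(0)=1$, $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and $\log^*n=\min\{i:\mathrm{tow}(i)\ge n\}$. Bit strings are in sans serif font, $\mathrm{len}(\cdot)$ denotes length, and $h_{\rm b}$ is the binary entropy function. With $U-X-Y$ a Markov chain, define

$$
\theta_{\rm AC}(R)=\max_{U:\,I(U;X)\le R}I(U;Y),\qquad s^*(X;Y)=\sup_{U:\,I(U;X)>0}\frac{I(U;Y)}{I(U;X)}.
$$

The function $\theta_{\rm AC}$ is continuous, and $s^*(X;Y)$ is the strong data-processing constant [11].

## II. System Model

The alphabets are finite, the marginals $P_X$ and $P_Y$ are strictly positive, and $I(X;Y)>0$. The terminals share a discrete random variable $W$ that is independent of the sources. We write $P$ and $Q$ for probabilities under $H_0$ and $H_1$.

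An *$r$-round protocol* consists of messages

$$
\mathsf M_j=\phi_j(Z_j,\mathsf M^{j-1},W)\in\{0,1\}^*,\qquad j=1,\dots,r,
$$

where $Z_j=X^n$ if $r-j$ is even and $Z_j=Y^n$ otherwise. Thus the sensor speaks last. For each value of $(\mathsf M^{j-1},W)$, the range of $\phi_j$ is prefix-free. It may consist of the empty string alone, which is how a protocol stops early.

Let $\mathsf M$ be the concatenated transcript and $L=\mathrm{len}(\mathsf M)$. The detector declares $\hat{\mathcal H}=g(Y^n,\mathsf M,W)$, and

$$
\alpha_n=P(\hat{\mathcal H}=H_1),\qquad\beta_n=Q(\hat{\mathcal H}=H_0).
$$

We use two standard facts. Given $W$, the inputs that produce a given value of $\mathsf M^j$ form a rectangle $\mathcal A\times\mathcal B$. Also, the transcripts form a prefix-free set, so $H(\mathsf M|W)\le\mathbb E[L]$ under either hypothesis.

Throughout, we assume

$$
\epsilon\in(0,1),\qquad R>0,\qquad 0<\theta<\theta_{\rm AC}\big(R/(1-\epsilon)\big).\tag{1}
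$$

**Definition 1.** Let $\ell_n(r,\epsilon)$ be the infimum of $\mathbb E_Q[L]$ over all $r$-round protocols satisfying

$$
\alpha_n\le\epsilon,\qquad\beta_n\le2^{-n\theta},\qquad\mathbb E_P[L]\le nR.\tag{2}
$$

The value $r=\infty$ allows any finite number of rounds.

The converses below do not use the last constraint in (2).

## III. Optimal Expected Length

### A. Building Blocks

We use the direct part of [1] in the following form. If $0<\theta'<\theta_{\rm AC}(R')$, there are one-message tests on $m$ samples, of fixed length at most $mR'$, whose type-I error tends to zero and whose type-II error is at most $2^{-m\theta'}$ for large $m$.

A *screen* is a protocol in which $(\mathsf M,W)$ determines an outcome, "pass" or "fail".

**Lemma 1.** Fix $\epsilon'<\epsilon$. Suppose that an $r_n$-round screen uses $o(n)$ samples and at most $o(n)$ bits, has $P(\text{fail})\le\epsilon'$, and has expected length $c_n$ under $Q$. Then, for large $n$,

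$$
\ell_n(r_n,\epsilon)\le c_n+\frac{nR}{1-\epsilon}\,Q(\text{pass}).
$$

*Proof.* By (1), choose $R'<R/(1-\epsilon)$ with $\theta<\theta_{\rm AC}(R')$. Then choose $\epsilon''\in(\epsilon',\epsilon)$ with $(1-\epsilon'')R'<R$. Use an independent shared coin to turn some passes into failures, so that $P(\text{fail})=\epsilon''$.

On failure, the detector declares $H_1$. On a pass, the sensor appends to its last message the rate-$R'$ message of [1] for the $n-o(n)$ unused samples, and the detector runs the corresponding test. For large $n$, we have $\alpha_n\le\epsilon''+o(1)$, $\beta_n\le2^{-n\theta}$, and $\mathbb E_P[L]\le(1-\epsilon'')nR'+o(n)$. So (2) holds, and the added expected length under $Q$ is at most $nR'Q(\text{pass})$. ∎

Our screens are built from *tests of strength $t$*. In such a test, one terminal sends a fixed-length description of fresh samples, and the other applies a check that passes with $Q$-probability at most $2^{-t}$. The recipient opens its next message with a flag bit giving the outcome, and a failure ends the communication. We count the flag in the length of the test. Two kinds are needed.

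- *Efficient tests.* Let $0<s<s^*(X;Y)$. For large $t$, the sensor can send a test of strength $t$ with $O(t)$ samples and at most $t/s$ bits, whose failure probability under $P$ tends to zero as $t\to\infty$. To obtain it, take $sR'<\theta'<\theta_{\rm AC}(R')$ and $m=\lceil t/\theta'\rceil$ above. The detector can do the same for $s<s^*(Y;X)$.
- *Raw tests.* There is a constant $C$ such that, for every $t\ge1$, either terminal can send a test of strength $t$ with at most $Ct$ samples and $Ct$ bits that fails with $P$-probability at most $2^{-t}$. It sends uncompressed samples, and the Bhattacharyya bound controls both errors.

### B. A Fixed Number of Rounds

**Theorem 1.** Let $s_r=s^*(X;Y)$ for odd $r$ and $s_r=s^*(Y;X)$ for even $r$. Under (1), for every fixed $r\ge2$,

$$
\lim_{n\to\infty}\frac{\ell_n(r,\epsilon)}{\log^{(r-1)}n}=\frac{1-\epsilon}{s_r}.
$$

*Proof.* The lower bound is deferred to Section IV.

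**Achievability.** Fix $s\in(0,s_r)$ and $\eta\in(0,\epsilon/2)$. Put $t_j=\log^{(r-j)}n$ for $1\le j\le r-1$.

*Scheme.* With probability $\epsilon-2\eta$, the screen fails at once. Otherwise, round $j$ carries a test of strength $t_j$, provided all earlier tests have passed. The first test is efficient and the others are raw. The screen passes if all $r-1$ tests pass, and its last flag is sent in round $r$.

*Analysis.* For large $n$, we have $P(\text{fail})\le\epsilon-\eta$ and $Q(\text{pass})\le2^{-t_{r-1}}=1/n$. Under $Q$, test $j\ge2$ is reached with probability at most $2^{-t_{j-1}}=1/t_j$, so it contributes at most $C$ expected bits. Lemma 1 gives

$$
\ell_n(r,\epsilon)\le(1-\epsilon+2\eta)\frac{t_1}{s}+(r-2)C+\frac{R}{1-\epsilon}.
$$

Divide by $t_1$ and let $n\to\infty$. Then let $\eta\to0$ and $s\to s_r$. ∎

### C. A Growing Number of Rounds

**Theorem 2.** Under (1), $\limsup_n\ell_n(r_n,\epsilon)<\infty$ if and only if there is a constant $d$ such that $r_n\ge\log^*n-d$ for all large $n$.

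*Proof.* Necessity is shown in Section IV.

**Achievability.** Fix $\eta\in(0,\epsilon)$. Enlarge $d$ to a positive integer with $\sum_{i>d}2^{-\mathrm{tow}(i)}\le\eta/2$. It suffices to use $r=\log^*n-d$ rounds, since earlier rounds may be left empty. Run raw tests of strengths

$$
t_j=\mathrm{tow}(d+j)\quad(1\le j\le r-2),\qquad t_{r-1}=\log n,
$$

stopping at the first failure. By the definition of $\log^*$, we have $t_j\le\log n$ for all $j$, and $t_j\le2^{t_{j-1}}$ for $j\ge2$.

For large $n$, this screen has $P(\text{fail})\le\eta/2+1/n\le\eta$ and $Q(\text{pass})\le1/n$. Under $Q$, test $j\ge2$ is reached with probability at most $\prod_{i<j}2^{-t_i}\le2^{-(j-2)}/t_j$. The expected length is therefore at most $Ct_1+2C$, which does not depend on $n$. Lemma 1 completes the argument. ∎

### D. Unlimited Rounds

For pmfs $p$ on $\mathcal X$ and $q$ on $\mathcal Y$, define

$$
J(p,q)=\min\{D(\nu\|P_{XY}):\ \nu\text{ has marginals }p\text{ and }q\}.
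$$

Let $(X,Y)\sim P_XP_Y$. Call a finite-valued $V=(V_1,\dots,V_k)$, with $k$ arbitrary, *interactive* if $V_i-(V^{i-1},X)-Y$ is a Markov chain for odd $i$ and $V_i-(V^{i-1},Y)-X$ is one for even $i$. Given such a $V$, the variables $X$ and $Y$ are independent. Denoting their conditional laws by $p_V$ and $q_V$, we have

$$
I(V;XY)=\mathbb E\big[D(p_V\|P_X)+D(q_V\|P_Y)\big].\tag{3}
$$

Define

$$
\sigma=\sup_V\frac{\mathbb E[J(p_V,q_V)]}{I(V;XY)}-1,\tag{4}
$$

where the supremum is over interactive $V$ with $I(V;XY)>0$.

The choice $V=(X,Y)$ gives $\sigma\ge D(P_XP_Y\|P_{XY})/(H(X)+H(Y))>0$. In particular, $\sigma=\infty$ if $P_{XY}$ has a zero.

If $P_{XY}>0$, then $\sigma<\infty$. To see this, apply maximal couplings separately to the two coordinates of $P_{XY}$. This yields a $\nu$ with marginals $p,q$ and $\|\nu-P_{XY}\|_1\le\|p-P_X\|_1+\|q-P_Y\|_1$. The $\chi^2$ bound on divergence and Pinsker's inequality then bound $J(p,q)$ by a constant times $D(p\|P_X)+D(q\|P_Y)$.

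**Theorem 3.** Assume (1).

(a) For every sequence $r_n$,

$$
\liminf_{n\to\infty}\ell_n(r_n,\epsilon)\ge\frac1\sigma\log\frac1\epsilon.
$$

(b) Let $r_n-\log^*n\to\infty$, for example $r_n=\infty$. If $P_{XY}>0$, then for every $\sigma'\in(0,\sigma)$ there is a constant $C'$, depending only on $P_{XY}$ and $\sigma'$, such that

$$
\limsup_{n\to\infty}\ell_n(r_n,\epsilon)\le\frac1{\sigma'}\log\frac1\epsilon+C'.
$$

If $P_{XY}$ has a zero, this upper limit is at most a constant depending only on $P_{XY}$.

*Proof.* Part (a) is proved in Section V.

**Achievability.** Suppose first that $P_{XY}>0$.

*Sequential screen.* Take a deterministic protocol on a block of $m$ samples, with transcript $\mathsf B$. Define

$$
\xi=\log\frac{Q(\mathsf B,Y^m)}{P(\mathsf B,Y^m)},\qquad\Delta=\mathbb E_Q[\xi],\qquad\bar L=\mathbb E_Q[\mathrm{len}(\mathsf B)].
$$

Assume $\Delta>0$, and let $\xi_{\max}$ be the largest value of $\xi$. Fix $\epsilon',\eta>0$ with $\epsilon'+\eta<\epsilon$. Repeat the block protocol on fresh samples, and run Wald's one-sided test [12] with stopping time

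$$
N=\min\{k:\xi_1+\dots+\xi_k\ge\log(1/\epsilon')\}.
$$

After each block, the detector sends one bit saying whether to stop, and stopping means failure.

A change of measure gives $P(N<\infty)\le\epsilon'$. Wald's identity, applied to $\min(N,k)$ with $k\to\infty$, gives $\mathbb E_Q[N]\le(\log(1/\epsilon')+\xi_{\max})/\Delta$.

If the test has not stopped after $N_0$ blocks, switch to the screen of Theorem 2 with parameter $\eta$. Its expected length under $Q$ is at most a constant $K_\eta$. The combined screen has $\log^*n+O(N_0)$ rounds, which is at most $r_n$ for large $n$. By Lemma 1,

$$
\limsup_n\ell_n(r_n,\epsilon)\le(\bar L+1)\,\mathbb E_Q[N]+Q(N>N_0)\Big(K_\eta+\frac R{1-\epsilon}\Big).
$$

Letting $N_0\to\infty$ and then $\epsilon'\to\epsilon$, we obtain

$$
\limsup_n\ell_n(r_n,\epsilon)\le\frac{\bar L+1}{\Delta}\Big(\log\frac1\epsilon+\xi_{\max}\Big).\tag{5}
$$

*Choice of the block protocol.* We need $\Delta>\sigma'(\bar L+1)$. Choose an interactive $V$ and a number $J_0$ with

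$$
(1+\sigma')I(V;XY)<J_0<\mathbb E[J(p_V,q_V)].
$$

By [13], a channel from $S$ to $U$ can be simulated exactly, using shared randomness and a prefix-free message of expected length at most $I(S;U)+\log(I(S;U)+1)+5$. Apply this to the $m$-fold product of each step of $V$, conditionally on the outputs of the earlier steps.

Both terminals then learn a sequence $\mathbf V$ such that, under $Q$, the triple $(\mathbf V,X^m,Y^m)$ consists of $m$ independent copies of $(V,X,Y)$. The chain rule and Jensen's inequality bound the expected length by $mI(V;XY)+O(\log m)$.

Each terminal finally sends one bit saying whether the joint type of $\mathbf V$ and its own observation is within $\ell_1$-distance $\mu$ of the law of $(V,X)$, respectively $(V,Y)$. Under $Q$, both answer yes with probability tending to one.

Fix the shared randomness and a transcript with two positive answers. These determine $\mathbf V$. By the method of types, the $P$-probability of the transcript is at most a polynomial in $m$ times

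$$
2^{-m\min D(\tilde P_{XY|V}\|P_{XY}|\tilde P_V)},
$$

where the minimum is over all $\tilde P_{VXY}$ meeting the two marginal conditions. By compactness and continuity, this minimum tends to $\mathbb E[J(p_V,q_V)]$ as $\mu\to0$. For small $\mu$ and large $m$, the probability is therefore at most $2^{-mJ_0}$.

Since $H_Q(\mathsf B|W)\le\bar L$, it follows that

$$
\mathbb E_Q\log\frac{Q(\mathsf B|W)}{P(\mathsf B|W)}-\sigma'(\bar L+1)\ \ge\ m\big[J_0-(1+\sigma')I(V;XY)\big]-o(m).
$$

The right side is positive for large $m$. Fix such an $m$, and a value of $W$ for which the left side, conditioned on that value, is positive. By data processing, the resulting deterministic protocol has $\Delta>\sigma'(\bar L+1)$. Now (5) gives the claim with $C'=\xi_{\max}/\sigma'$.

*Sources with a zero.* Use blocks consisting of one uncompressed sample, and stop at the first pair with $P_{XY}(x,y)=0$. This never happens under $P$, while under $Q$ the stopping time is geometric. The same truncation argument gives a bound depending only on $P_{XY}$. ∎

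## IV. Proof of Converse to Theorems 1 and 2

We need the following known result. For every $s'>s^*(X;Y)$ and all sufficiently small $\gamma>0$,

$$
\big\|\mathbb E_P[f(X^n)|Y^n]\big\|_{1+\gamma}\le\|f(X^n)\|_{1+\gamma s'}\quad\text{for all }n\text{ and all }f\ge0.\tag{6}
$$

This expresses that the hypercontractivity ribbon tensorizes and has slope $s^*$ at $(1,1)$. See [14], and see [11] for the equivalence with our definition of $s^*$.

**Lemma 2.** For every $s>s^*(X;Y)$ there is a $\gamma>0$ with the following property. For every $n$ and every nonempty $\mathcal A\subseteq\mathcal X^n$, the ratio $\Lambda=P(X^n\in\mathcal A|Y^n)/P_X^n(\mathcal A)$ satisfies

$$
\mathbb E_P[\Lambda^\gamma\mid X^n\in\mathcal A]\le P_X^n(\mathcal A)^{-\gamma s}.
$$

*Proof.* Choose $s'$ and $\gamma$ as in (6) with $s'(1+\gamma)\le s$. Given $X^n\in\mathcal A$, the law of $Y^n$ has density $\Lambda$ with respect to $P_Y^n$. The left side therefore equals $\|\Lambda\|_{1+\gamma}^{1+\gamma}$. By (6) with $f=\mathbf 1_{\mathcal A}/P_X^n(\mathcal A)$, it is at most $P_X^n(\mathcal A)^{-\gamma s'(1+\gamma)/(1+\gamma s')}$, which implies the claim. ∎

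Fix an $r$-round protocol satisfying (2), and put $\ell=\mathbb E_Q[L]$. Let $L_j=\mathrm{len}(\mathsf M_j)$ and $T_j=L_1+\dots+L_j$, with $T_0=0$.

*The likelihood ratio of the next speaker.* Put $Z_{r+1}=Y^n$. For $0\le j\le r$, define the random variables

$$
\pi_j=P(\mathsf M^j|W),\qquad\Lambda_j=\frac{P(W,\mathsf M^j,Z_{j+1})}{Q(W,\mathsf M^j,Z_{j+1})}.
$$

The marginals agree under the two hypotheses, so $\Lambda_0=1$.

Let $\mathcal A\times\mathcal B$ be the rectangle of $\mathsf M^j$. If $Z_{j+1}=Y^n$, then $P$-almost surely

$$
\Lambda_j=\frac{P(X^n\in\mathcal A|Y^n)}{P_X^n(\mathcal A)}\le\frac1{P_X^n(\mathcal A)}\le\frac1{\pi_j}.\tag{7}
$$

By symmetry, $\Lambda_j\le1/\pi_j$ also holds if $Z_{j+1}=X^n$.

Fix $0<\delta<(1-\epsilon)/4$ and $s>s_r$. Take $\gamma$ from Lemma 2, exchanging $X$ and $Y$ if the detector speaks first. Each of the following statements fails with $P$-probability at most $\delta$.

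1. *For all $j$, $L_j\le\ell\Lambda_{j-1}/\delta$.* The length $L_j$ is a function of $(W,\mathsf M^{j-1},Z_j)$. Hence $\mathbb E_P\sum_jL_j/\Lambda_{j-1}\le\sum_j\mathbb E_Q[L_j]=\ell$, and Markov's inequality applies.

2. *For all $j$, $\pi_j\ge\delta2^{-T_j}$.* Given $W$, the histories at which this first fails form a prefix-free set. By Kraft's inequality, their total probability is at most $\delta$.

3. *If $\hat{\mathcal H}=H_0$, then $\Lambda_r\ge\delta2^{n\theta}$.* Indeed, $P(\hat{\mathcal H}=H_0,\ \Lambda_r<\delta2^{n\theta})\le\delta2^{n\theta}\beta_n\le\delta$.

4. *$\log\Lambda_1\le s\log(1/\pi_1)+\gamma^{-1}\log(1/\delta)$.* Lemma 2, applied to each value of $(W,\mathsf M_1)$, gives $\mathbb E_P[(\Lambda_1\pi_1^s)^\gamma]\le1$. Markov's inequality applies again.

Let $\mathcal G$ be the event that all four statements hold and $\hat{\mathcal H}=H_0$. Then

$$
P(\mathcal G)\ge1-\epsilon-4\delta>0.\tag{8}
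$$

*Growth of the transcript.* Put $c=2+\ell/\delta^2$ and $S_j=T_j+\log(2c)$. On $\mathcal G$, statements 1 and 2 together with (7) give

$$
T_j\le T_{j-1}+\frac{\ell}{\delta^2}2^{T_{j-1}}\le c\,2^{T_{j-1}}.
$$

Since $\log(2c)\le c$ for $c\ge2$, this implies

$$
S_j\le2c\,2^{T_{j-1}}=2^{S_{j-1}}.\tag{9}
$$

Statements 2 and 3 together with (7) also give $2^{T_r}/\delta\ge\Lambda_r\ge\delta2^{n\theta}$. Thus, on $\mathcal G$ and for large $n$,

$$
S_r\ge n\theta/2.\tag{10}
$$

*Conclusion for Theorem 2.* Suppose $\ell$ is bounded in $n$. Then $S_0=\log(2c)\le\mathrm{tow}(d)$ for some constant $d$. Since $\mathcal G$ is nonempty, (9) and (10) give $n\theta/2\le\mathrm{tow}(d+r)$. For large $n$, we get $n\le2^{n\theta/2}\le\mathrm{tow}(d+r+1)$. Hence $r\ge\log^*n-d-1$.

*Conclusion for Theorem 1.* Fix $r\ge2$ and put $\lambda=\log^{(r-1)}n$. By achievability, we may assume $\ell=O(\lambda)$. The implied constants below are deterministic and do not depend on $n$.

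On $\mathcal G$, (9) and (10) give

$$
\log S_2\ge\log^{(r-1)}(n\theta/2)\ge\lambda-O(1).
$$

Statement 1 gives

$$
S_2\le\frac\ell\delta(1+\Lambda_1)+\log(2c)\le O(\lambda)\,(1+\Lambda_1).
$$

Therefore $\log\Lambda_1\ge\lambda-\log\lambda-O(1)$. On the other hand, statements 2 and 4 give $\log\Lambda_1\le sL_1+O(1)$. So $L_1\ge(\lambda-\log\lambda-O(1))/s$ on $\mathcal G$.

The first message has the same law under both hypotheses. Hence, by (8),

$$
\ell\ge\mathbb E_Q[L_1]=\mathbb E_P[L_1]\ge(1-\epsilon-4\delta)\,\frac{\lambda-\log\lambda-O(1)}{s}.
$$

Divide by $\lambda$ and let $n\to\infty$. Then let $\delta\to0$ and $s\to s_r$. ∎

## V. Proof of Converse to Theorem 3

We may assume $\sigma<\infty$, so that $P_{XY}>0$.

**Lemma 3.** For every protocol, with any number of samples and rounds,

$$
D(Q_{W\mathsf M}\|P_{W\mathsf M})\le\sigma\,H_Q(\mathsf M|W).
$$

*Proof.* By conditioning on $W$, we may assume that the protocol is deterministic.

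*A coupling on each rectangle.* Fix a transcript $\mathsf m$ with rectangle $\mathcal A\times\mathcal B$. Put $p=P_X^n(\cdot|\mathcal A)$ and $q=P_Y^n(\cdot|\mathcal B)$, and factor them in opposite orders:

$$
p(x^n)=\prod_tp_t(x_t|x^{t-1}),\qquad q(y^n)=\prod_tq_t(y_t|y_{t+1}^n).
$$

Conditionals on null histories are chosen arbitrarily. Let $\nu_t(\cdot,\cdot|x^{t-1},y_{t+1}^n)$ attain the minimum in $J\big(p_t(\cdot|x^{t-1}),q_t(\cdot|y_{t+1}^n)\big)$, and define

$$
\nu(x^n,y^n)=\prod_{t=1}^n\nu_t(x_t,y_t|x^{t-1},y_{t+1}^n).
$$

The variable $y_1$ occurs only in the first factor, and summing over it replaces that factor by $p_1(x_1)$. After this, $y_2$ occurs only in the second factor, and so on. Summing over $y_1,\dots,y_n$ in this order therefore gives $p(x^n)$. Similarly, summing over $x_n,\dots,x_1$ gives $q(y^n)$. Thus $\nu$ is a pmf supported on $\mathcal A\times\mathcal B$.

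If we sum only over $y_1,\dots,y_{t-1}$ and $x_n,\dots,x_{t+1}$, the same computation gives

$$
\nu(x^t,y_t^n)=p(x^{t-1})\,q(y_{t+1}^n)\,\nu_t(x_t,y_t|x^{t-1},y_{t+1}^n).\tag{11}
$$

Data processing and (11) now yield

$$
\log\frac1{P(\mathsf m)}\le D(\nu\|P_{XY}^n)=\sum_{t=1}^n\mathbb E_{p\times q}\Big[J\big(p_t(\cdot|X^{t-1}),q_t(\cdot|Y_{t+1}^n)\big)\Big].\tag{12}
$$

*Single-letter bound.* Under $Q$, the conditional law of $(X^n,Y^n)$ given $\mathsf M=\mathsf m$ is $p\times q$. As in two-way source coding [15], set

$$
V^{(t)}=(X^{t-1},Y_{t+1}^n,\mathsf M_1,\dots,\mathsf M_r).
$$

Given any initial segment of this list, $X^n$ and $Y^n$ remain independent under $Q$. The next entry is a function of that segment and one of the two sequences. So $V^{(t)}$ is interactive for $(X_t,Y_t)$, after inserting a constant entry if the parity requires it. Its conditional laws are those appearing in (12).

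Average (12) over $\mathsf m\sim Q$ and apply (4). Terms with zero mutual information contribute nothing, because $J(P_X,P_Y)=0$. We get

$$
\mathbb E_Q\log\frac1{P(\mathsf M)}\le(1+\sigma)\sum_tI_Q(V^{(t)};X_tY_t).
$$

By (3) and the chain rule for divergence, the last sum equals

$$
\mathbb E_Q\big[D(p\|P_X^n)+D(q\|P_Y^n)\big]=\mathbb E_Q\log\frac1{P_X^n(\mathcal A)P_Y^n(\mathcal B)}=H_Q(\mathsf M).
$$

Subtracting $H_Q(\mathsf M)$ from both sides proves the lemma. ∎

Now take a protocol satisfying (2), and let the detector announce $\hat{\mathcal H}$ as a further message. The new transcript has conditional entropy at most $\mathbb E_Q[L]+h_{\rm b}(\beta_n)$ under $Q$. Lemma 3 and data processing give

$$
(1-\beta_n)\log\frac1\epsilon-h_{\rm b}(\beta_n)\le D(Q_{\hat{\mathcal H}}\|P_{\hat{\mathcal H}})\le\sigma\big(\mathbb E_Q[L]+h_{\rm b}(\beta_n)\big).
$$

Since $\beta_n\le2^{-n\theta}\to0$, part (a) of Theorem 3 follows. ∎

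## VI. Binary Sources

Let $P_{XY}(x,y)=(1+\rho xy)/4$ on $\{-1,1\}^2$, with $0<\rho<1$. For this source, $s_r=\rho^2$ in Theorem 1 [14]. We now evaluate $\sigma$. We also show that the bound in Theorem 3(a) becomes tight at *every* fixed $\epsilon$ as the correlation weakens.

**Theorem 4.** For this source, $\sigma=\rho^2/(1-\rho^2)$. Moreover, fix $\epsilon$, let $r_n-\log^*n\to\infty$, and for each $\rho$ choose any $R,\theta$ satisfying (1). Then

$$
\lim_{\rho\to0}\rho^2\liminf_n\ell_n(r_n,\epsilon)=\lim_{\rho\to0}\rho^2\limsup_n\ell_n(r_n,\epsilon)=\log\frac1\epsilon.
$$

*Proof.* *Value of $\sigma$.* In this part we use nats and identify a pmf on $\{-1,1\}$ with its mean. Let $G(a)$ be the divergence of the pmf with mean $a$ from the uniform pmf, so that $G''(a)=1/(1-a^2)$. We claim that

$$
F(a,b):=G(a)+G(b)-\rho ab-(1-\rho^2)J(a,b)\ge0.\tag{13}
$$

This is a two-point relative of the improved Gaussian reverse hypercontractivity of [16].

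For $|a|,|b|<1$, the minimizer $\nu$ in $J(a,b)$ is an exponential tilt of $P_{XY}$, and the Hessian of $J$ is the inverse of its covariance matrix. Put $z=\sqrt{(1-a^2)(1-b^2)}$, and let $\tau$ be the correlation coefficient under $\nu$. Then

$$
\nu(x,y)=\tfrac14\big[(1+ax)(1+by)+\tau zxy\big].
$$

Tilting preserves the odds ratio $(1+\rho)^2/(1-\rho)^2$. Written out, this gives $0<\tau<1$ and

$$
\rho z(1+\tau^2)=\tau(1+\rho^2-2\rho ab).
$$

By the Cauchy–Schwarz inequality, $|ab|\le1-z$. Therefore

$$
\begin{aligned}
\rho z(1+\tau)^2&\le\tau(1+\rho)^2=(\tau+\rho^2)(1+\tau)-(\tau-\rho)^2,\\
\rho z(1-\tau)^2&\ge\tau(1-\rho)^2=(\tau-\rho^2)(1-\tau)+(\tau-\rho)^2.
\end{aligned}\tag{14}
$$

Multiplying the Hessian of $F$ on both sides by $\mathrm{diag}(\sqrt{1-a^2},\sqrt{1-b^2})$ gives

$$
\begin{pmatrix}1&-\rho z\\-\rho z&1\end{pmatrix}-\frac{1-\rho^2}{1-\tau^2}\begin{pmatrix}1&-\tau\\-\tau&1\end{pmatrix}.
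$$

Its eigenvalues are $\frac{\tau+\rho^2}{1+\tau}-\rho z$ and $\rho z-\frac{\tau-\rho^2}{1-\tau}$, and both are nonnegative by (14). So $F$ is convex. Its value and gradient vanish at the origin, which proves (13) on the open square. Lower semicontinuity of $J$ extends (13) to the boundary.

For interactive $V$, the conditional means $a_V,b_V$ satisfy $\mathbb E[a_Vb_V]=\mathbb E_Q[XY]=0$. Averaging (13) and using (3) gives $1+\sigma\le1/(1-\rho^2)$.

For the reverse inequality, let $V$ be a noisy copy of $X$ with $a_V=\pm a$ and $b_V=0$. As $a\to0$, we have $J(\pm a,0)\sim a^2/(2(1-\rho^2))$ and $G(a)\sim a^2/2$. Hence equality holds.

*Weak correlation.* The lower bound follows from Theorem 3(a). For the upper bound, fix $\eta>0$ and choose $a>0$ so small that

$$
1-h_{\rm b}\Big(\frac{1-a}2\Big)<(1+\eta)\frac{a^2}2\log e.
$$

By the rate-distortion theorem, for some $m$ there is a $k$-bit description $\mathsf B$ of $X^m$, with reconstruction $\hat X^m\in\{-1,1\}^m$, such that

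$$
\mathbb E\langle X^m,\hat X^m\rangle\ge ma,\qquad k+1\le(1+\eta)\frac{ma^2}2\log e.
$$

This code does not depend on $\rho$. With $\bar X=\mathbb E[X^m|\mathsf B]$, the Cauchy–Schwarz inequality gives $\mathbb E\|\bar X\|^2\ge ma^2$. As $\rho\to0$,

$$
\frac{P(\mathsf B,Y^m)}{Q(\mathsf B,Y^m)}=\mathbb E_Q\Big[\prod_t(1+\rho X_tY_t)\,\Big|\,\mathsf B,Y^m\Big]=1+\rho\langle\bar X,Y^m\rangle+O(\rho^2).
$$

This ratio has mean one under $Q$. Hence $\xi_{\max}=O(\rho)$ and $\Delta=\frac{\rho^2}2\,\mathbb E\|\bar X\|^2\log e+O(\rho^3)$. By (5),

$$
\limsup_{\rho\to0}\rho^2\limsup_n\ell_n(r_n,\epsilon)\le(1+\eta)\log\frac1\epsilon.
$$

Let $\eta\to0$. ∎

**Remark 1.** In Theorem 4, one-message auxiliaries approach the supremum in (4). In general they can fall short by an arbitrarily large factor. Take $X,Y\in\{0,1\}$ with $P_X(1)=P_Y(1)=\kappa=2^{-d}$, where $d\ge2$ is an integer, and $P_{XY}(1,1)=2^{-K}$ with $K$ large. Identify each pmf with its mass at $1$.

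*One message.* If $|p-\kappa|\le\kappa/2$, moving mass between $(0,0)$ and $(1,0)$ gives $J(p,\kappa)\le C_d(p-\kappa)^2$, with $C_d$ independent of $K$. For other $p$, the coupling with least mass at $(1,1)$ gives $J(p,\kappa)\le K(p+\kappa-1)^++C_d$. The ratio in (4) is therefore at most $K\kappa/D(1-\kappa\|\kappa)+O_d(1)$.

*Many messages.* Let the terminals reveal their bits gradually, as in interactive computation of the AND function [17]. In each of $d$ steps, each terminal says "go" with overall probability $1/2$, and always does so when its bit is $1$. They stop unless both say "go".

Step $i=0,\dots,d-1$ is reached with probability $4^{-i}$, and both posteriors then equal $p=2^i\kappa$. Each announcement reveals $h_{\rm b}(p)-h_{\rm b}(2p)/2\le2p$ bits, so $I(V;XY)\le8\kappa$. With probability $\kappa^2$ both bits are revealed to be $1$, and then $J=K$. Thus $1+\sigma\ge K\kappa/8$.

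As $K\to\infty$, the gain over one message is at least $D(1-\kappa\|\kappa)/8$, which is unbounded in $d$.

## VII. Conclusion

For a dependent finite source, every positive exponent below the one-way variable-length optimum can be reached with very little communication under independence, once the detector may speak. With a fixed number $r\ge2$ of messages, the expected length is an iterated logarithm of $n$. Its exact coefficient is the give-up factor $1-\epsilon$ divided by a strong data-processing constant. A bounded expected length requires $\log^*n-O(1)$ messages, and that many suffice.

With unlimited messages, we determined the leading term as $\epsilon\to0$ for strictly positive sources, and as $\rho\to0$ at fixed $\epsilon$ for the doubly symmetric binary source. The exact value for a fixed source and a fixed $\epsilon$ remains open.
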